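# Conditioning Generative Diffusion by Guided Proposals

Claude

*Autonomous unpublished manuscript*

## A Short Proof of Asymptotic Consistency

**Abstract.** The main theorem of Bockstael's thesis [Boc25] concerns an importance sampler for a diffusion conditioned on a linear observation of its endpoint. It bounds the mean squared error by $C(1/M+1/N)$, for $M$ time steps and $N$ particles. We give a short, self-contained proof, after correcting misprints in the formulas of the thesis. We assume Lipschitz coefficients, nondegenerate scalar noise, regular auxiliary drifts and bounded second moments of the weights. The test set must be one on which the exact and discretized proposals disagree with probability $O(1/M)$. These hypotheses follow from a subset of those in the thesis. The proof rests on one explicit formula for the guiding term and needs no stopping times, transition density bounds or negative moments.

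## 1 Introduction

A trained diffusion model can be steered towards a constraint by adding a guiding term to its drift. The steered paths have the wrong law, and importance weights correct it. In practice both the paths and the weights are discretized. Theorem 5.1 of [Boc25], called *the thesis* below, bounds the total error. The difficulty is that the guiding term is singular at the terminal time.

### 1.1 Guided Proposals

Guiding goes back to Clark [Cla90] and Delyon and Hu [DH06]. Marchand [Mar11] treated partial observations. Proposals built from a linear auxiliary process are due to Schauer, van der Meulen and van Zanten [SMZ17], and were extended in [BMS20] and [CMS22]. The last four works reach the terminal time by localization and Scheffé's lemma. Van der Meulen [Meu26] gives a shorter Girsanov argument for a related conditioning problem. It covers a bounded nonlinearity and almost every observed value.

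Discretization is less well understood. The singular drift lowers the strong order of the Euler scheme to $1/2$ near the endpoint [PRS13]. Van der Meulen and Schauer [MS17] rescale the distance to the target by the remaining time, and study the error of the weights numerically.

The only earlier argument for the combined bound that we know is that of the thesis. It imports five lemmas from [SMZ17] and [BMS20]. It then compares two particle systems, using eighth moments and negative moments. Its Lemma 5.1 also leaves a gap, since the discretization error in the product of the factors $\rho_k$, defined below, is not estimated.

### 1.2 Research and Contributions

**Definition 1.1** (Problem statement). Let $b:[0,T]\times\mathbb R^d\to\mathbb R^d$ and $\sigma:[0,T]\to(0,\infty)$ be Lipschitz, and let $\mathbb P$ be the law of
$$dY_t=b(t,Y_t)\,dt+\sigma(t)\,dB_t,\qquad Y_0=y_0 .$$
Fix $L\in\mathbb R^{m\times d}$ of rank $m$ and $v\in\mathbb R^m$. Let $h(s,x)$ be the value at $v$ of the continuous density of $LY_T$ given $Y_s=x$. As in the thesis, the conditioned law $\mathbb P^*$ is the $h$-transform: on $\mathcal F_s$, $s<T$, it has density $h(s,Y_s)/h(0,y_0)$ with respect to $\mathbb P$. The task is to estimate $\mathbb P^*(Y_T\in A)$.

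**Contribution 1** (Terminal behavior). Under Assumption 2.1 on the auxiliary drifts, the proposal meets the condition and its weight is proportional to the density of $\mathbb P^*$ (Theorems 2.1 and 2.2). The terminal limit is taken by dominated convergence on a short final interval.

**Contribution 2** (Asymptotic consistency). Under the same assumption, the discretized log-weight has error of order $M^{-1/2}$ (Lemma 3.3). If the weights have bounded second moments and the test set is stable under discretization, the bound $C(1/M+1/N)$ follows in a few lines (Theorem 3.1). This contains Theorem 5.1 of the thesis (Corollary 3.1).

Several ingredients are borrowed. The rescaling is that of the Brownian bridge, as in [MS17]. The Itô computation before time $T$ is from [SMZ17, Proposition 1], and Gaussian smoothing of the condition appears in [DH06; Mar11]. Splitting local errors into a martingale part and a remainder is standard [MT04]. The last step is the argument for [Aga+17, Theorem 2.1] with a bias term added.

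### 1.3 Outline

Section 2 treats the exact weights and Section 3 their discretization. Section 4 discusses the assumptions. Appendix A derives Assumption 2.1 from the hypotheses of the thesis. Statement and equation numbers beginning with 4 or 5 always refer to the thesis.

### 1.4 Preliminaries and Notation

Constants in $\lesssim$ do not depend on $M$, $N$, the step index or time. For a random vector $X$, we write $X=\mathcal O(\epsilon)$ if $\|X\|_p\le C_p\epsilon$ for every $p<\infty$. Such bounds multiply, by Hölder's inequality. A family of maps is *tame* if their Lipschitz constants and their values at $0$ are uniformly bounded.

Let $\Pi=L^\top(LL^\top)^{-1}L$, an orthogonal projection. We translate the state space so that $v=0$, and the condition becomes $\Pi Y_T=0$. Put $c(t)=\int_t^T\sigma^2(u)\,du$, which is comparable to $T-t$.

Besides Itô's formula and the inequalities of Doob and Gronwall, we use two classical results.

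- **Girsanov's theorem** [KS91, Corollary 3.5.16 and §5.3]. Suppose two equations with noise $\sigma\,dB$ have the same starting point, and nonanticipating drifts bounded by $C(1+\sup_{u\le t}|X_u|)$ for $t\le s$. Then their laws on $[0,s]$ are equivalent, with the usual exponential density.
- **Burkholder's inequality** [Bur73]. Martingale differences satisfy $\|\sum_k\mu_k\|_p^2\le C_p\sum_k\|\mu_k\|_p^2$ for $p\ge2$.

## 2 Pathwise Importance Sampling

In this section we define the proposal and its weight, and then identify the law of the weighted paths.

### 2.1 The Proposal and Its Weight

Fix $M\ge2$. Put $\delta=T/M$, $t_k=k\delta$ and $J_k=[t_k,t_{k+1}]$. For $0\le k<M$, the guidance on $J_k$ comes from the auxiliary process
$$d\tilde Y_t=\beta_k(t,z)\,dt+\sigma(t)\,dB_t .$$
Here $\beta_k$ is continuous, and $z$ is frozen at the state of the proposal at time $t_k$. We usually suppress $z$. Appendix A shows that the hypotheses of the thesis force the auxiliaries to have this form.

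Let $\tilde h_k(t,x)$ be the density of $L\tilde Y_T$ at $v$ given $\tilde Y_t=x$, and let $\gamma(t,x)$ be the same density for zero drift. Expanding the Gaussian exponent gives
$$\log\tilde h_k=\log\gamma-\phi_k,\qquad \phi_k(t,x)=a_k(t)\cdot x+\tfrac12c(t)|a_k(t)|^2,\qquad a_k(t)=\frac1{c(t)}\int_t^T\Pi\beta_k(u)\,du. \tag{2.1}$$
Set $r_k=\nabla\log\tilde h_k=-\Pi x/c-a_k$ and $G_k=(b-\beta_k)\cdot r_k$. The proposal, with law $\mathbb P^\circ$, starts at $y_0$ and solves
$$dY^\circ_t=(b+\sigma^2r_k)(t,Y^\circ_t)\,dt+\sigma(t)\,dB_t,\qquad t_k\le t<t_{k+1}. \tag{2.2}$$
Its weight is
$$W=\prod_{k=0}^{M-1}\rho_k\exp\Big(\int_{J_k}G_k(t,Y^\circ_t)\,dt\Big),\qquad \rho_k=\frac{\tilde h_k(t_k,Y^\circ_{t_k})}{\tilde h_k(t_{k+1},Y^\circ_{t_{k+1}})}, \tag{2.3}$$
where the denominator of $\rho_{M-1}$ is replaced by $1$.

**Assumption 2.1** (Auxiliary drifts). Uniformly in $M$, $k$ and $t\in J_k\setminus\{T\}$:

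1. the maps $z\mapsto\Pi\beta_k(t,z)$ and $z\mapsto a_k(t,z)$ are tame;
2. $|\Pi\beta_k(t,z)-\Pi\beta_k(t_k,z)|\lesssim\delta^{1/2}$ for all $z$, if $1\le k\le M-2$.

For every Lipschitz $b$, this covers the zero drift approximation $\beta_k=0$ and the adaptive constant drift approximation $\beta_k(t,z)=b(t_k,z)$.

### 2.2 Behavior at Terminal Time

We separate the singular part of the drift from the rest by writing
$$U_t=\frac{\Pi Y^\circ_t}{c(t)},\qquad F_t=b(t,Y^\circ_t)-\sigma^2(t)a_k(t),\qquad dY^\circ_t=(F_t-\sigma^2U_t)\,dt+\sigma\,dB_t .$$
Since $c'=-\sigma^2$, the singular terms cancel in $dU_t$. For $s\le t<T$ we obtain
$$U_t=U_s+\int_s^t\frac{\Pi F_u}{c(u)}\,du+\xi_{s,t},\qquad \xi_{s,t}=\int_s^t\frac{\sigma(u)}{c(u)}\,\Pi\,dB_u. \tag{2.4}$$
This formula drives all the estimates below.

**Theorem 2.1** (Condition satisfaction). *Under Assumption 2.1, $Y^\circ$ extends continuously to $[0,T]$ with $LY^\circ_T=v$, and*
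$$\sup_t|Y^\circ_t|=\mathcal O(1),\qquad U_t=\mathcal O\big((T-t)^{-1/2}\big),\qquad Y^\circ_t-Y^\circ_s=\mathcal O\big(|t-s|^{1/2}\big).$$

*Proof.* The vector $\xi_{s,t}$ is centered Gaussian with covariance at most $\Pi/c(t)$. By the inequalities of Doob and Minkowski,
$$S_s:=\sup_{s\le t\le T}\Big|\int_s^t\sigma\,dB\Big|+\int_s^T\sigma^2(t)|\xi_{s,t}|\,dt\quad\text{satisfies}\quad\|S_s\|_p\le C\sqrt{p(T-s)}, \tag{2.5}$$
with $C$ independent of $p\ge2$.

Insert (2.4) into $Y^\circ_t=(I-\Pi)Y^\circ_t+c(t)U_t$. We have $c(t)/c(u)\le1$ for $u\le t$, and $c(t)\xi_{s,t}=\int_s^t\sigma\Pi\,dB-\int_s^t\sigma^2\xi_{s,u}\,du$. Hence
$$|Y^\circ_t|\le|Y^\circ_s|+\int_s^t|F_u|\,du+S_s. \tag{2.6}$$
Take $s=0$. Since $|F_t|\lesssim1+\sup_{u\le t}|Y^\circ_u|$, Gronwall's inequality gives the first bound, and then (2.4) gives the second.

The drift in (2.2) is therefore $\mathcal O((T-t)^{-1/2})$. Integrating it gives the continuous extension and the third bound. Finally, $\Pi Y^\circ_t=c(t)U_t\to0$ in $L^2$. ∎

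In particular $G_k(t,Y^\circ_t)=\mathcal O((T-t)^{-1/2})$, so $W$ is well defined and positive.

**Theorem 2.2** (Absolute continuity). *Under Assumption 2.1, $d\mathbb P^*/d\mathbb P^\circ=W/h(0,y_0)$ on $C([0,T],\mathbb R^d)$.*

*Proof.* **Before time $T$.** We have $\partial_t\tilde h_k+\beta_k\cdot\nabla\tilde h_k+\frac12\sigma^2\Delta\tilde h_k=0$. Itô's formula therefore gives, on $[t_k,t_{k+1})$,
$$d\log\tilde h_k(t,Y^\circ_t)=\big(G_k+\tfrac12\sigma^2|r_k|^2\big)\,dt+\sigma r_k\cdot dB_t .$$
By Girsanov's theorem, the log-density of $\mathbb P$ with respect to $\mathbb P^\circ$ has differential
$$-\sigma r_k\cdot dB_t-\tfrac12\sigma^2|r_k|^2dt=G_k\,dt-d\log\tilde h_k .$$
From now on let $t_{M-1}\le s<t<T$, and drop the index $M-1$. Let $W_s$ denote (2.3) with the last integral stopped at $s$. Then
$$\frac{d\mathbb P}{d\mathbb P^\circ}\Big|_{\mathcal F_s}=\frac{W_s}{\tilde h(s,Y^\circ_s)}. \tag{2.7}$$
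Restart both processes from $x$ at time $s$, keeping the function $\beta$ fixed. The same computation gives
$$\mathbb E_{s,x}\big[\tilde h(t,Y_t)\big]=\tilde h(s,x)\,\mathbb E_{s,x}\Big[\exp\int_s^tG(u,Y^\circ_u)\,du\Big]. \tag{2.8}$$

**Domination.** Let $v$ range over a bounded set. The translation that sends $v$ to $0$ is then bounded, and it preserves the Lipschitz constant of $b$. Write $C$ for constants depending only on that Lipschitz constant, $\sigma$, $T$ and $d$. Write $\kappa$ for constants that may also depend on $b,s,x,\beta,L$ and the bounded set.

We have $|F_t|\le\kappa+C|Y^\circ_t|$. So (2.6) and Gronwall's inequality give $|Y^\circ_t|\le\kappa+CS_s$. By (2.4),
$$|G(t,Y^\circ_t)|\le\Gamma_t:=(\kappa+CS_s)\Big(|\xi_{s,t}|+\frac{\kappa+CS_s}{\sqrt{T-t}}\Big),\qquad\int_s^T\Gamma_t\,dt\le\kappa+CS_s^2 .$$
By (2.5) and the exponential series, $\mathbb E\,e^{CS_s^2}<\infty$ once $T-s$ is small enough. The threshold does not depend on $\kappa$. Fix such an $s$. As $\Gamma$ does not depend on $v$, the right side of (2.8) converges as $t\uparrow T$, locally uniformly in $v$.

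**The limit.** As a function of $v$, the left side of (2.8) is the continuous density of
$$L\Big(Y_t+\int_t^T\beta(u)\,du+\sqrt{c(t)}\,Z\Big),$$
where $Z$ is an independent standard Gaussian vector. This variable tends to $LY_T$. A locally uniform limit of these densities is thus the continuous density of $LY_T$, and so
$$h(s,x)=\tilde h(s,x)\,\mathbb E_{s,x}\Big[\exp\int_s^TG(u,Y^\circ_u)\,du\Big].$$
Combining this with the Markov property and (2.7), we get
$$\mathbb E[W\mid\mathcal F_s]=W_s\,\frac{h(s,Y^\circ_s)}{\tilde h(s,Y^\circ_s)}=h(0,y_0)\,\frac{d\mathbb P^*}{d\mathbb P^\circ}\Big|_{\mathcal F_s}$$
for all $s<T$ close to $T$. These $\mathcal F_s$ generate the Borel $\sigma$-algebra of path space. ∎

## 3 Practical Algorithm

In this section we define the estimator and prove the main theorem. The three lemmas it needs follow the proof.

### 3.1 Discretization

A subscript $k$ on $Y^\circ,U,F,c,\sigma$ means evaluation at $t_k$. Write $\Delta B_k=B_{t_{k+1}}-B_{t_k}$. The Euler scheme is
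$$\widehat Y_0=y_0,\qquad\widehat Y_{k+1}=\widehat Y_k+(b+\sigma^2r_k)(t_k,\widehat Y_k)\,\delta+\sigma_k\Delta B_k ,$$
now with $z=\widehat Y_k$. A hat marks a quantity computed from $\widehat Y$ in place of $Y^\circ$. The practical weight uses the right Riemann sum:
$$\widehat W=\prod_{k=0}^{M-1}\widehat\rho_k\;\exp\Big(\delta\sum_{k=0}^{M-2}G_k(t_{k+1},\widehat Y_{k+1})\Big).$$
Given $N$ independent copies, the estimator is
$$\widehat P^*_{N,M}(f)=\frac{\sum_{i=1}^N\widehat W^{(i)}f(\widehat Y^{(i)}_M)}{\sum_{i=1}^N\widehat W^{(i)}} .$$

**Remark 3.1** (Reading of the thesis). This is the estimator (5.7), with the following corrections.

- In (5.2) and (5.3) we restore the factor $\sigma^2$ from (4.6), and use Brownian increments of variance $T/M$.
- Equations (5.4) and (5.6) print the reciprocal of $\rho_k$. We follow (4.12), which is what Girsanov's theorem gives.
- The values $\tilde h_{M-1}(T,\cdot)$ and $G_{M-1}(T,\cdot)$ are undefined. We replace the first by $1$, as Theorem 4.2 does, and omit the last Riemann term. Any $\mathcal O(\delta^{1/2})$ substitute for that term leaves the proof unchanged. By Theorem 2.1 and Lemma 3.2, this includes every choice compatible with (5.8) and (5.9).
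- We read the second time argument in (5.8) as $t_{k+1}$, which is how the thesis uses it.

### 3.2 Asymptotic Consistency

**Theorem 3.1** (Asymptotic consistency). *In the setting of Definition 1.1, let Assumption 2.1 hold and suppose that $\sup_M\mathbb E[W^2+\widehat W^2]<\infty$. Let $f:\mathbb R^d\to[0,1]$ be measurable with*
$$\|f(\widehat Y_M)-f(Y^\circ_T)\|_2\lesssim M^{-1/2}. \tag{3.1}$$
*Then, for all $M\ge2$ and $N\ge1$,*
$$\mathbb E\Big[\big(\widehat P^*_{N,M}(f)-\mathbb E^*f(Y_T)\big)^2\Big]\lesssim\frac1M+\frac1N .$$

For $f=\mathbf 1_A$, condition (3.1) says that $\mathbb E|\mathbf 1_A(\widehat Y_M)-\mathbf 1_A(Y^\circ_T)|\lesssim M^{-1}$. For Lipschitz $f$ it always holds, by Lemma 3.2.

*Proof.* Put $h_0=h(0,y_0)$ and $g=f-\mathbb E^*f(Y_T)$, so that $|g|\le1$. Theorem 2.2 gives $\mathbb EW=h_0$ and $\mathbb E[Wg(Y^\circ_T)]=0$.

Let $\bar w$ and $\bar g$ be the sample means of $\widehat W^{(i)}$ and $\widehat W^{(i)}g(\widehat Y_M^{(i)})$. The error is $\mathcal E=\bar g/\bar w$. It satisfies $|\mathcal E|\le1$ and $h_0\mathcal E=\bar g+\mathcal E\,(h_0-\bar w)$. Splitting each sample mean into fluctuation and bias gives
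$$h_0\|\mathcal E\|_2\le\|\bar g\|_2+\|\bar w-h_0\|_2\le\frac{2\|\widehat W\|_2}{\sqrt N}+2\,\mathbb E|\widehat W-W|+\|W\|_2\,\|f(\widehat Y_M)-f(Y^\circ_T)\|_2 .$$
The last term is $\lesssim M^{-1/2}$ by (3.1). Since $|e^x-e^y|\le(e^x+e^y)|x-y|$, Lemma 3.3 gives
$$\mathbb E|\widehat W-W|\le\|\widehat W+W\|_2\,\|\log\widehat W-\log W\|_2\lesssim M^{-1/2}.\qquad∎$$

**Corollary 3.1** (Theorem 5.1 of the thesis). *Under the hypotheses of that theorem, read as in Remark 3.1,*
$$\mathbb E\Big[\big(\widehat P^*_{N,M}(\mathbf 1_A)-\mathbb P^*(Y_T\in A)\big)^2\Big]\lesssim\frac1M+\frac1N .$$

*Proof.* Proposition A.1 gives Assumption 2.1. Assumption 5.1(2) bounds the fourth moments of both weights. Assumption 5.3 gives $\mathbb E|\mathbf 1_A(\widehat Y_M)-\mathbf 1_A(Y^\circ_T)|\lesssim M^{-2}$. ∎

### 3.3 Lemmas for Theorem 3.1

Only Assumption 2.1 is in force here. For $k<M$ put
$$\tau_k=T-t_k,\qquad\epsilon_k=\delta^{1/2}\tau_k^{-1/2}+\delta\,\tau_k^{-3/2}.$$
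Since $\delta\le\tau_k\le T$, we have $\delta^{1/2}+\delta/\tau_k\lesssim\epsilon_k\lesssim\tau_k^{-1/2}$. For $k\le M-2$, the function $c$ is comparable to $\tau_k$ on $J_k$.

Call a sequence $(\eta_k)_{k\le M-2}$ *negligible* if
$$\eta_k=\mu_k+\mathcal O(\delta\epsilon_k),\qquad\mu_k=\mathcal O(\delta^{3/2}/\tau_k),$$
where $\mu_k$ is $\mathcal F_{t_{k+1}}$-measurable and $\mathbb E[\mu_k\mid\mathcal F_{t_k}]=0$. For such a sequence, any $\mathcal F_{t_j}$-measurable coefficients $H_j=\mathcal O(1)$, and $k<M$,
$$\sum_{j<k}H_j\eta_j=\mathcal O(\delta^{1/2}),\qquad\sum_{j<k}\frac{\eta_j}{c_{j+1}}=\mathcal O(\epsilon_k). \tag{3.2}$$
To see this, apply Burkholder's inequality to the $\mu_j$ and the triangle inequality to the remainders. The first bound uses $\sum_j\delta^3\tau_j^{-2}\lesssim\delta$ and $\sum_j\delta\epsilon_j\lesssim\delta^{1/2}$. The second uses $\sum_{j<k}\delta\tau_j^{-1-\theta}\le\tau_k^{-\theta}/\theta$ for $\theta=3,\frac12,\frac32$.

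**Lemma 3.1** (Local errors). *The following sequences are negligible:*
$$\eta_k=Y^\circ_{k+1}-Y^\circ_k-(F_k-\sigma_k^2U_k)\,\delta-\sigma_k\Delta B_k\qquad(0\le k\le M-2),$$
$$\zeta_k=\int_{J_k}G_k(t,Y^\circ_t)\,dt-\delta\,G_k(t_{k+1},Y^\circ_{k+1})\qquad(1\le k\le M-2).$$
*Moreover, $\zeta_0=\mathcal O(\delta)$.*

*Proof.* Let $t\in J_k$ and write $\xi_t=\xi_{t_k,t}$. This vector is $\mathcal O(\delta^{1/2}/\tau_k)$ and is centered given $\mathcal F_{t_k}$. We also have $a_k'=(\sigma^2a_k-\Pi\beta_k)/c=\mathcal O(1/\tau_k)$. So (2.4) and Theorem 2.1 give, within the $k$th step,
$$U_t=U_k+\xi_t+\mathcal O(\epsilon_k),\qquad a_k(t)=a_k(t_k)+\mathcal O(\epsilon_k),\qquad F_t=F_k+\mathcal O(\epsilon_k).$$
As $\sigma$ is Lipschitz, it follows that
$$\eta_k=\int_{J_k}(\sigma(t)-\sigma_k)\,dB_t-\sigma_k^2\int_{J_k}\xi_t\,dt+\mathcal O(\delta\epsilon_k),$$
which is negligible.

Next, $G_k(t,Y^\circ_t)=-V_t\cdot(U_t+a_k(t))$, where $V_t=\Pi(b(t,Y^\circ_t)-\beta_k(t))=\mathcal O(1)$. For $k=0$ this gives $\zeta_0=\mathcal O(\delta)$. For $k\ge1$ we have $V_t=V_{t_k}+\mathcal O(\delta^{1/2})$, so
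$$G_k(t,Y^\circ_t)=G_k(t_k,Y^\circ_k)-V_{t_k}\cdot\xi_t+\mathcal O(\epsilon_k).$$
Hence $\zeta_k=V_{t_k}\cdot\int_{J_k}(\xi_{t_{k+1}}-\xi_t)\,dt+\mathcal O(\delta\epsilon_k)$, which is negligible. ∎

**Lemma 3.2** (Error of the path). *We have $Y^\circ_k-\widehat Y_k=\mathcal O(\delta^{1/2})$ for $k\le M$. For $k<M$, we have $U_k-\widehat U_k=\mathcal O(\epsilon_k)$, and hence $\widehat U_k=\mathcal O(\tau_k^{-1/2})$.*

*Proof.* Put $D_k=Y^\circ_k-\widehat Y_k$. Then $|F_k-\widehat F_k|\lesssim|D_k|$, and $|c_k-c_{k+1}-\sigma_k^2\delta|\lesssim\delta^2\lesssim\delta c_k$. For $k\le M-2$ it follows that
$$D_{k+1}=\Big(I-\Pi+\frac{c_{k+1}}{c_k}\Pi\Big)D_k+\eta_k+R_k,\qquad|R_k|\lesssim\delta|D_k| .$$
Solving the recursion gives, for $k<M$,
$$D_k=\sum_{j<k}\Big(I-\Pi+\frac{c_k}{c_{j+1}}\Pi\Big)(\eta_j+R_j),\qquad U_k-\widehat U_k=\sum_{j<k}\frac{\Pi(\eta_j+R_j)}{c_{j+1}} .$$
The matrices in the first sum have norm at most $1$. So (3.2) gives $\|D_k\|_p\lesssim\delta^{1/2}+\delta\sum_{j<k}\|D_j\|_p$, and Gronwall's inequality gives $D_k=\mathcal O(\delta^{1/2})$.

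Now $R_j=\mathcal O(\delta^{3/2})$ is negligible too, so (3.2) bounds the second sum by $\mathcal O(\epsilon_k)$. Finally, both processes move by $\mathcal O(\delta^{1/2})$ in the last step, which covers $k=M$. ∎

**Lemma 3.3** (Error of the weight). *We have $\log W-\log\widehat W=\mathcal O(\delta^{1/2})$.*

*Proof.* Insert (2.1) into $\prod_k\rho_k$. The factors $\gamma$ telescope, leaving
$$\log\prod_{k<M}\rho_k=\log\gamma(0,y_0)+\sum_{k\le M-2}\big[\phi_k(t_{k+1},Y^\circ_{k+1})-\phi_k(t_k,Y^\circ_k)\big]-\phi_{M-1}(t_{M-1},Y^\circ_{M-1}).$$
The last term is $\mathcal O(\delta^{1/2})$, because $\Pi Y^\circ_{M-1}=\mathcal O(\delta^{1/2})$. The integral of $G_{M-1}$ over $J_{M-1}$ is also $\mathcal O(\delta^{1/2})$.

With $\alpha_k=a_k(t_{k+1})$, which is $\mathcal F_{t_k}$-measurable, the $k$th bracket equals
$$\alpha_k\cdot(Y^\circ_{k+1}-Y^\circ_k)+\int_{J_k}\partial_t\phi_k(t,Y^\circ_k)\,dt .$$
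Lemma 3.1 and (3.2) therefore give
$$\log W=\log\gamma(0,y_0)+\sum_{k\le M-2}\big(\delta q_k+\sigma_k\alpha_k\cdot\Delta B_k\big)+\mathcal O(\delta^{1/2}), \tag{3.3}$$
where
$$q_k=\alpha_k\cdot(F_k-\sigma_k^2U_k)+\frac1\delta\int_{J_k}\partial_t\phi_k(t,Y^\circ_k)\,dt+G_k(t_{k+1},Y^\circ_{k+1}).$$
Formula (3.3) also holds with hats. In that case there are no local errors, and Lemma 3.2 bounds the terminal term.

It remains to compare the two sums. Differentiating (2.1) gives
$$\partial_t\phi_k(t,Y^\circ_k)=\frac{c_k}{c(t)}(\sigma^2a_k-\Pi\beta_k)\cdot U_k+\big(\tfrac12\sigma^2a_k-\Pi\beta_k\big)\cdot a_k .$$
So $q_k$ is a sum of a fixed number of scalar products, some averaged over $t$. In each product, one factor is a tame function of $(Y^\circ_k,Y^\circ_{k+1})$. The other is such a function, or $U_k$, or $U_{k+1}$. By Lemma 3.2,
$$q_k-\widehat q_k=\mathcal O\big(\delta^{1/2}\tau_k^{-1/2}+\epsilon_k+\epsilon_{k+1}\big)=\mathcal O(\epsilon_k),$$
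and thus $\sum_k\delta(q_k-\widehat q_k)=\mathcal O(\delta^{1/2})$.

The terms $\sigma_k(\alpha_k-\widehat\alpha_k)\cdot\Delta B_k$ are martingale differences of size $\mathcal O(\delta)$. By Burkholder's inequality, their sum is also $\mathcal O(\delta^{1/2})$. ∎

## 4 Discussion

**Unused assumptions.** The proof uses neither Assumption 4.2 nor the density comparison in Assumption 4.3. It does not use the negative and eighth moments in Assumption 5.1. The strong Euler rate, postulated in Assumption 5.3, is proved in Lemma 3.2.

Two other unused hypotheses cannot hold as printed. Assumption 4.1(5) asks that $\nabla^2\log\tilde h_k$ stay within bounded distance of $(T-t)^{-1}I$, but this Hessian equals $-\Pi/c(t)$. Assumption 5.2(1) bounds the increments of $Y^\circ$ by $V/M$, which Brownian noise excludes if $V$ does not depend on $M$. Our proof does not exploit these inconsistencies, and its own hypotheses can be met.

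**Example** (Bounded drift). Let $b$ be bounded and Lipschitz, and let $\beta_k=0$. Then (2.4) gives $\|U_t\|_p\le C\sqrt{p/(T-t)}$, with $C$ independent of $p\ge2$ and $M$. The same bound holds for $\widehat U_k$ at $t=t_k$, because
$$\widehat U_{k+1}=\lambda_k\widehat U_k+\frac{\Pi\big(b(t_k,\widehat Y_k)\,\delta+\sigma_k\Delta B_k\big)}{c_{k+1}},\qquad k\le M-2,$$
with deterministic $\lambda_k$ and $|\lambda_k-1|\lesssim\delta$. Both $\prod\rho_k$ and $\prod\widehat\rho_k$ equal $\gamma(0,y_0)$. So both log-weights have $L^p$ norm at most $C\sqrt p$, and every moment of the weights is bounded in $M$.

In this case Theorem 3.1 applies to every Lipschitz $f$ with values in $[0,1]$. If also $\sigma$ and $(I-\Pi)b$ are constant, then $(I-\Pi)\widehat Y_M=(I-\Pi)Y^\circ_T$. The theorem then applies to every Borel set determined by $(I-\Pi)x$.

**Scope.** The gradient-propagated variant in Section 5.4 of the thesis changes the guidance at the grid points only. Its iterates are in general not the Euler scheme of the proposal, which Assumption 5.3 requires. We make no claim about that variant, or about intermediate resampling.

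## 5 Conclusion

Dividing the distance to the constraint by the remaining variance removes the singular feedback from the proposal. The resulting formula (2.4) justifies the terminal limit and controls the discretization error. Given bounded second moments of the weights and condition (3.1), one bias–variance estimate then gives the rate $1/M+1/N$.

## A The Auxiliary Processes of the Thesis

Section 5.1.1 of the thesis allows auxiliary drifts $\tilde b_k(t,x)$, with $G_k=(b-\tilde b_k)\cdot\nabla\log\tilde h_k$. We keep its standing regularity convention [Boc25, §1.5]: drifts are continuous, and conditional moments solve the backward equation classically. Its Definition 4.1, Assumption 4.1(3) and inequality (5.8) give, respectively:

1. Given $\tilde Y_t=x$, the law of $\tilde Y_T$ is $\mathcal N(\tilde\mu_k(t,x),\tilde C_k(t))$.
2. $|\tilde\mu_k(t,x)-x|\lesssim T-t$ for all $x$.
3. Almost surely, $|G_k(t,Y^\circ_t)-G_k(s,Y^\circ_s)|\lesssim\delta+\operatorname{diam}Y^\circ(J_k)$ for $s,t\in J_k\setminus\{T\}$.

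**Proposition A.1.** *Under these conditions, $\tilde b_k(t,x)=\beta_k(t)$ does not depend on $x$, and Assumption 2.1 holds.*

*Proof.* **Form of the drift.** Fix a unit vector $e$ and put $\psi=e\cdot\tilde\mu_k$. Both $\psi$ and $\psi^2+e^\top\tilde C_ke$ solve the backward equation. Hence $\sigma^2|\nabla\psi|^2=-e^\top\tilde C_k'e$, so at a fixed time $\lambda=|\nabla\psi|$ does not depend on $x$. Since $\psi-e\cdot x$ is bounded by item 2, we have $\lambda\ge1$.

Differentiating $|\nabla\psi|^2$ gives $(\nabla^2\psi)\nabla\psi=0$. So $\nabla\psi$ is constant along its flow lines, and $\psi(x+u\nabla\psi(x))=\psi(x)+u\lambda^2$ for all real $u$. Boundedness of $\psi-e\cdot x$ now forces $e\cdot\nabla\psi=\lambda^2$. Therefore $|\nabla\psi-e|^2=1-\lambda^2\le0$.

Thus $\nabla\tilde\mu_k=I$, and the backward equation gives $\tilde b_k=-\partial_t\tilde\mu_k=:\beta_k(t)$. Item 2 yields $|a_k|\lesssim1$, which is all that the proof of Theorem 2.1 uses.

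**Regularity.** Let $e$ be a unit vector in the range of $\Pi$, and put $x_t=-c(t)a_k(t)$. Then
$$G_k(t,x_t)=0,\qquad e\cdot\beta_k(t)=c(t)\,G_k(t,x_t+e)+e\cdot b(t,x_t+e). \tag{A.1}$$
By Girsanov's theorem, up to any time $t<T$, the proposal follows any continuous path from $y_0$ arbitrarily closely with positive probability.

Take $s<t$ inside $J_k$, and a path of size $\lesssim1$ that visits $x_s$ at time $s$ and $x_t+e$ at time $t$. The variable $S_t$ is independent of $\mathcal F_t$. So by (2.5) and (2.6), the proposal can follow this path and then remain of size $\lesssim1$ until $T$, with positive probability. Item 3 gives $|G_k(t,x_t+e)|\lesssim1$. By (A.1), $|\Pi\beta_k|\lesssim1$ on $J_k$, which completes part 1 of Assumption 2.1.

It follows that $x_t$ is uniformly Lipschitz on $J_k$. For $1\le k\le M-2$, choose a path equal to $x_t+e$ on all of $J_k$. Item 3 shows that $G_k(t,x_t+e)$ varies by $\lesssim\delta$ there. By (A.1), so does $e\cdot\beta_k(t)$, which proves part 2. ∎
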